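# Approximation Schemes for Euclidean Survivable Network Design with Parallel Edges and Large Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean survivable network design problem, each of $n$ points in $\mathbb R^d$ has a type $r_v$. One seeks a cheapest network on these points with $\min\{r_u,r_v\}$ disjoint paths between every $u$ and $v$. Czumaj, Lingas and Zhao gave an $O(n\log n)$-time approximation scheme for types in $\{0,1,2\}$.

We consider edge-disjoint paths, with parallel edges allowed, and types up to an arbitrary $k$. We give a randomized $(1+\varepsilon)$-approximation with running time $2^{(d\log(2k)/\varepsilon)^{O(d)}}n\log n$. For fixed $d$ and $\varepsilon$, this is polynomial for $k\le 2^{(\log n)^{1/(2d+2)}}$ and quasi-polynomial for $k\le n^{O(1)}$.

For fixed $k$ and $d\ge2$ we obtain the time $2^{O(\varepsilon^{1-d}\log^d(1/\varepsilon))}n\log n$. For $k\le2$ this bound also holds for simple graphs and vertex-connectivity. The schemes work in every $\ell_p$ norm. In $\ell_1$, the last exponent is optimal up to its logarithmic factors under Gap-ETH.

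Finally, for edge-connectivity with parallel edges in fixed dimension, we handle arbitrary pairwise requirements $r_{uv}\le k$ in time quasi-polynomial in $n$ and $k$. All bounds on cost and time hold in expectation.

## 1 Introduction

Survivable network design asks for a cheapest network in which each pair of vertices $u,v$ is joined by a prescribed number $r_{uv}$ of disjoint paths. In its most studied form, each vertex has a *type* $r_v$, and $r_{uv}=\min\{r_u,r_v\}$. Types in $\{0,1\}$ give the Steiner tree problem.

In the geometric version, the vertices are $n$ points in $\mathbb R^d$ and an edge costs its length. Points of type 0 are optional Steiner points. No point outside the input may be used.

Czumaj, Lingas and Zhao [10, Theorem 14] gave a polynomial-time approximation scheme (PTAS) for types in $\{0,1,2\}$, with running time
$$n\log n\,(d/\varepsilon)^{O(d)}+n\,(d/\varepsilon)^{(d/\varepsilon)^{O(d^2)}}.$$
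They solve the edge-connectivity problem for multigraphs and then convert the output into a simple graph. They also outline a considerably slower PTAS for multigraphs with types bounded by a constant $k$. This paper addresses the case of growing $k$ and the dependence on $\varepsilon$.

### 1.1 New contributions

Our algorithms are randomized. They always return a feasible network, and their bounds on cost and time hold in expectation. Unless stated otherwise, paths are edge-disjoint and parallel edges are allowed.

First, for types in $\{0,\dots,k\}$ with $k$ part of the input, we obtain a $(1+\varepsilon)$-approximation in time
$$2^{(d\log(2k)/\varepsilon)^{O(d)}}\,n\log n\qquad\text{(Theorem 11).}$$
For fixed $d$ and $\varepsilon$, the time is $O(n\log n)$ for every constant $k$, and it remains polynomial up to $k=2^{(\log n)^{1/(2d+2)}}$. It is quasi-polynomial over the whole range $k\le n-1$ in which [10] defines the problem.

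Next, for fixed $k$ and $d\ge 2$, we obtain the time
$$2^{O(\varepsilon^{1-d}\log^d(1/\varepsilon))}\,n\log n\qquad\text{(Theorem 14).}$$
This covers the $\{0,1,2\}$-vertex- and edge-connectivity problems of [10] (Corollary 15). It lowers the power of $1/\varepsilon$ in the exponent from $O(d^2)$ to $d-1$. In the $\ell_1$ norm, the power $d-1$ is optimal under the Gap Exponential Time Hypothesis (Gap-ETH).

Finally, for arbitrary pairwise requirements $r_{uv}\le k$, we obtain the time $2^{(d\log(nk)/\varepsilon)^{O(d^2)}}$ (Theorem 18).

We use Arora's shifted dissection, but no spanners. Three ideas lead to the bounds.

- Edges leaving a region are gathered into bundles, and a smaller bundle always moves to a larger one. An edge is then charged for about $\log k$ moves rather than $\log n$.
- The dynamic program describes connectivity by short lists of multigraphs on the portals, obtained from Mader's splitting-off theorem. Each multiplicity takes only about $\log k$ bits. Occasional levels with very few portals keep the lists short.
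- The precision of the portals in a region depends on how closely the input approaches its boundary. Under a random shift, the resulting number of choices has moments bounded independently of $n$.

We do not obtain polynomial time for all $k$, and we treat simple graphs and vertex-connectivity only for $k\le2$. Also, our large factor multiplies $n\log n$, whereas in [10] it multiplies $n$.

### 1.2 Related works

Shifted dissections, portals and patching are due to Arora [1], and Rao and Smith [19] combined them with spanners. Czumaj and Lingas [9] treated uniform connectivity. For Steiner trees with prescribed Steiner points, Bartal and Gottlieb [2] obtained the time $2^{(1/\varepsilon)^{O(d^2)}}n\log n$.

Kisfaludi-Bak, Nederlof and Węgrzycki [15] obtained $2^{O(\varepsilon^{1-d})}n\log n$ for TSP and for Steiner trees with freely placed Steiner points. They name survivable network design as a possible further application. Their scheme, and that of Mömke and Zhou [17], also adapt the portals to the instance, by rules different from ours.

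In general graphs, Jain [14] gave a 2-approximation for edge-connectivity. We know of no better published ratio for arbitrary, unbounded types in $\mathbb R^d$. When all types equal $k$ and parallel edges are allowed, the ratio $1+O(1/k)$ is known [13]. In planar graphs with parallel edges there are PTASs for types up to 2 and 3 [4, 6].

For treewidth $w$, Chalermsook et al. [7, 8] gave exact algorithms, the faster one running in time $2^{O(k^4w\log(kw))}n$. We follow their approach of checking inside and outside connectivity by local rules. Their mimicking networks are used in Section 4.

We also borrow the use of input points as portals from Talwar [21], and the selection of periodic levels from Borchers and Du [3]. The merging of nearby demands in Section 5 follows the Steiner forest scheme of Borradaile, Klein and Mathieu [5].

*Organization of the paper.* Section 2 fixes the terminology. Section 3 treats arbitrary $k$. Section 4 treats constant $k$, including the $\{0,1,2\}$ problems. Section 5 covers pairwise requirements and further extensions.

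## 2 Definitions

Throughout, $d\ge2$, $n\ge 2$, $0<\varepsilon\le1/2$, and logarithms are binary. The norm $|\cdot|$ is Euclidean, but it may be any $\ell_p$ norm. We use a real RAM with floor and unit-cost distance evaluation. It suffices to prove ratios $1+O(\varepsilon)$ with an absolute constant.

For a multigraph $G$, let $c(G)$ be its total length and $\delta_G(A)$ the number of edges with exactly one endpoint in $A$. Let $\lambda_G(u,v)$ be the maximum number of edge-disjoint $u$–$v$ paths. Loops are always discarded.

**Definition 1. (Survivable network design in multigraphs)** *The input is a set $P$ of $n$ points in $\mathbb R^d$ with requirements $r_{uv}\in\{0,\dots,k\}$. A pair with a positive requirement is a* demand. *The task is to find a cheapest multigraph $G$ on $P$ with $\lambda_G(u,v)\ge r_{uv}$ for all pairs. Its cost is* OPT. *In the $\{0,\dots,k\}$-edge-connectivity problem, the requirements are given by types $r_v\le k$.*

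Let $r(A)$ be the largest requirement of a pair separated by $A$, or 0 if there is none. By Menger's theorem, feasibility means $\delta_G(A)\ge r(A)$ for all $A$. Hence any multiplicity above $k$ can be reduced to $k$. We often use the inequality $\lambda(u,x)\ge\min\{\lambda(u,v),\lambda(v,x)\}$.

**Lemma 2.** *At a loss of $O(\varepsilon)$ in the ratio, we may assume that $P\subseteq\{\frac12,\frac32,\dots,2^L-\frac12\}^d$, where $L=O(\log(dnk/\varepsilon))$. For types, the reduction takes time $O(dn\log n)$.*

*Proof.* Choose $\Lambda$ so that some demand has length $\Lambda$ and none is longer than $2\Lambda$. For types, take the largest distance from a fixed point of maximum type to a point of positive type. Then $\mathrm{OPT}\ge\Lambda$. Joining all demands directly, or using a star in the case of types, costs less than $U=kn^2\Lambda$.

On each axis, shorten to $U$ every longer gap between consecutive coordinates. A distance that changes is at least $U$ both before and after the change. So solutions cheaper than $U$ keep their cost, and any other output can be replaced by the direct solution.

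Now move each point to the center of its cube in a grid of side $\varepsilon\Lambda/(dkn^2)$. Merge coinciding points, taking maxima of types or requirements. A solution needs fewer than $kn^2/2$ edges, so the optimum grows by at most $\varepsilon\Lambda/2$.

Conversely, given a solution of the new instance, replace each center by one of its original points. Attach its other points to that one by $k$ parallel edges. This gives a feasible solution and adds at most $\varepsilon\Lambda$. Scaling and translating complete the proof. □

**Partitioning the space.**

**Definition 3. (Shifted dissection)** *Choose $\mathbf a$ uniformly from $\{0,\dots,2^L-1\}^d$. For $0\le j\le L$, the hyperplanes $x_i\equiv a_i\pmod{2^j}$ are the level-$j$ hyperplanes. They cut space into cubes, and the cubes containing a point of $P$ are the level-$j$* regions. *Inclusion makes the regions a tree, with an additional root above the at most $2^d$ regions of level $L$.*

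Write $C_j(x)$ for the level-$j$ region containing $x$. Its diameter is at most $d2^j$. Each leaf contains exactly one point. Fix a linear order on $P$, by nonincreasing type if types are given, and let $\mathrm{rep}(C)$ be the first point in $C$.

A pair or edge $uv$ is *cut* at level $j$ if $C_j(u)\ne C_j(v)$. A cut pair is *facial* if these two regions share a facet, and *loose* otherwise. Thus a pair is facial when exactly one level-$j$ hyperplane separates it. As $j$ increases, a facial pair stays facial for as long as it is cut.

**Lemma 4.** *Let $u,v\in P$ be distinct and let $\ell=\|u-v\|_1$.*

(a) *The pair is cut at level $j$ with probability at most $\ell/2^j$, and loose with probability at most $(\ell/2^j)^2$.*

(b) *Given $\mathbf a\bmod 2^j$, a level-$j$ hyperplane is also a level-$j'$ hyperplane with probability $2^{j-j'}$, for $j\le j'\le L$.*

(c) *Let $\omega_j\ge0$ be determined by $\mathbf a\bmod2^j$ and vanish unless $uv$ is facial at level $j$. If always $\sum_j\omega_j\le W$, then $\mathbf E\sum_j2^j\omega_j\le W\ell$.*

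*Proof.* Exactly $\ell$ level-0 hyperplanes separate $u$ from $v$. Each is a level-$j$ hyperplane with probability $2^{-j}$. A loose pair needs two such hyperplanes. If $\ell\le2^j$, these cannot be parallel, and nonparallel hyperplanes behave independently. If $\ell>2^j$, the bound is trivial. This proves (a).

Part (b) holds because the remaining bits of $\mathbf a$ are uniform.

By (b), $2^j\,\mathbf E\,\omega_j=2^L\,\mathbf E[\omega_j\cdot\mathbf 1(uv\text{ is cut at level }L)]$. Summing over $j$ and applying (a) gives (c). □

**Portal networks.** Given a set of demands, call a point of $C$ *exposed* if it has a demand to a point outside $C$. Let $X(C)$ be the set of exposed points, and let $q\ge1$ be an upper bound on all $|X(C)|$.

**Definition 5. (Portal network)** *A portal network $Z$ assigns to each region $C$ a set of* portals $\Pi(C)$ *with $X(C)\subseteq\Pi(C)\subseteq P\cap C$. The root has no portals. The* nodes *of $C$ form the set $B(C)=\{C\}\times\Pi(C)$. The set $N(C)$ consists of the nodes of $C$ and of its children.*

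*Each non-leaf $C$ owns a multigraph $E(C)$ on $N(C)$ with multiplicities at most $k$, and $Z$ is the sum of these multigraphs. An edge costs the distance between the underlying points. The* width *of $Z$ is $\max_C|\Pi(C)|$.*

*A demand $uv$ is* located *at $C$ if $u$ and $v$ lie in different children $C',C''$ of $C$. The network is* feasible *if, for every such demand, its nodes $(C',u)$ and $(C'',v)$ are joined by $r_{uv}$ edge-disjoint paths.*

Identifying all nodes that have the same underlying point turns a feasible portal network into a solution of the same cost.

Let $V(C)$ be the set of nodes of $C$ and its descendants, and let $I(C)$ be the multigraph of edges they own. An edge outside $I(C)$ can meet $V(C)$ only in $B(C)$. For width at most $w$ we put $N=(2^d+1)w$, so that $|N(C)|\le N$.

## 3 $\{0,1,\dots,k\}$-Edge-Connectivity Problem

We keep the names that [10] gives to its three phases, although their contents are different here. The phases depend on an integer $s\ge1$.

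**Filtering:** Choose a small set of candidate portals in each region.

**Lightening:** Show that some nearly optimal portal network uses only a few candidates in each region.

**Searching:** Find a network that is at least as cheap, by dynamic programming.

### 3.1 Filtering

Let $\beta(x,j)\ge1$ be the number of levels $i\le j$ for which $C_i(x)$ touches the boundary of $C_j(x)$. For a level-$j$ region $C$, put
$$\beta(C)=\max_{x\in P\cap C}\beta(x,j),\qquad j^-=\max\{0,\ j-s-2\lceil\log\beta(C)\rceil\}.$$
To *round* a point $x\in P\cap C$ in $C$ is to replace it by $\mathrm{rep}(C_{j^-}(x))$. The *candidate set* $Q(C)$ consists of $X(C)$ and all rounded points. The root has no candidates.

**Lemma 6.** *Rounding in a level-$j$ region $C$ moves a point by at most $d2^{j-s}/\beta(C)^2$. Moreover, for every integer $N\ge1$,*
$$\mathbf E\sum_C(|Q(C)|+1)^N\le nL\,(q2^sdN)^{O(dN)}.$$

*Proof.* If $j^-=0$, nothing moves. Otherwise the first claim is the diameter bound at level $j^-$.

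We have $|Q(C)|\le q+(2^{s+2}\beta(C)^2)^d$. If $\beta(x,j)>g$, then $C_{j-g}(x)$ touches the boundary of $C_j(x)$. By Lemma 4(b) this has probability at most $2d2^{-g}$. Therefore
$$\mathbf E\sum_C\beta(C)^{2dN}\le\sum_{x,j}\mathbf E\,\beta(x,j)^{2dN}\le n(L+1)\sum_{g\ge1}4d\,2^{-g}g^{2dN}=nL(dN)^{O(dN)}.\qquad\square$$

### 3.2 Lightening

Choose $\theta$ uniformly from $\{0,\dots,2^s-1\}$, independently of $\mathbf a$. Call the levels congruent to $\theta$ modulo $2^s$ *narrow*. The number $\theta$ is used only in the analysis.

Let $H$ be a multigraph on $P$ and $C$ a level-$j$ region. Let $\nu(C)\le2^{ds}$ be the number of subregions of $C$ at level $\max\{0,j-s\}$ that contain an endpoint of an edge of $H$ leaving $C$.

**Lemma 7.** *Let $H$ be fixed independently of $\mathbf a$ and $\theta$. Suppose that $H$ satisfies the demands, which may depend on $\mathbf a$. Then there is a feasible portal network $Z$ such that:*

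(a) *$\Pi(C)\subseteq Q(C)$ and $|\Pi(C)|\le q+(2d+1)\nu(C)$ for every region $C$;*

(b) *$|\Pi(C)|\le q+2d+1$ on narrow levels;*

(c) $\mathbf E\,c(Z)\le\bigl(1+O(d^2(s+\log k)2^{-s})\bigr)\,c(H)$.

*Proof.* Parallel edges of $H$ are treated as distinct. An *end* is a pair $(e,u)$, where $u$ is an endpoint of the edge $e$.

*Bundles and anchors.* Let $C,C'$ be level-$j$ regions sharing a facet. The ends $(uv,u)$ with $u\in C$ and $v\in C'$, if there are any, form a *bundle* of $C$. At the next level, either none of its edges is cut, or the whole bundle lies inside one bundle.

We give each bundle a *leader*, bottom-up. If a level-$j$ bundle of $C$ contains bundles of level $j-1$, it inherits the leader of a largest one, with ties broken by a fixed order on the ends. Otherwise its leader is $\mathrm{rep}(C)$.

Suppose that $e$ is cut at level $j$. The *anchor* $\alpha_j(e,u)$ is the leader of the bundle of $(e,u)$ if $e$ is facial, and $\mathrm{rep}(C_j(u))$ if $e$ is loose. Thus $\alpha_0=u$ and $\alpha_j\in C_j(u)$. The anchor $\alpha_j$ is determined by $\mathbf a\bmod2^j$. A level-$j$ region contains at most $2d+1$ different level-$j$ anchors.

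*The network.* Let $\varphi(j)$ be the maximum of $0$, $j-s$, and the narrow levels not exceeding $j$. This function is nondecreasing. Let $\pi_j(e,u)$ be the result of rounding $\alpha_{\varphi(j)}(e,u)$ in $C_j(u)$.

The portals of a level-$j$ region $C$ are $X(C)$ and the points $\pi_j(e,u)$ for which $u\in C$ and $e$ leaves $C$. Properties (a) and (b) follow, since $\varphi(j)=j$ on narrow levels.

Let $t\le L$ be the highest level at which $e=uv$ is cut. Replace $e$ by a *route*. It climbs through the nodes $(C_j(u),\pi_j(e,u))$ for $j=0,\dots,t$, crosses to $(C_t(v),\pi_t(e,v))$, and descends in the same way to the leaf of $v$. The routes reproduce the connectivities of $H$ between leaf nodes.

For each non-leaf $C$ and each $x\in X(C)$, add $k$ edges of length zero from $(C,x)$ to the node of $x$ in the child containing $x$. Finally, reduce all multiplicities to at most $k$. The result is a feasible portal network $Z$.

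*Sharing the cost.* If $M$ routes use the same pair of nodes, let each pay the fraction $\min\{1,k/M\}$ of its length. These payments cover $c(Z)$.

Fix an end $(e,u)$. Let $b_i$ be the size of its bundle at level $i$, with $b_i=1$ if $i<0$ or $e$ is loose at level $i$. This sequence is nondecreasing up to level $t$. Put $\gamma_i=\min\{1,k/b_{i-s-1}\}$.

The step of the route from level $j-1$ to level $j$ has length at most
$$|\pi_{j-1}-\alpha_{\varphi(j-1)}|+|\pi_j-\alpha_{\varphi(j)}|+\sum_{\varphi(j-1)<i\le\varphi(j)}|\alpha_{i-1}-\alpha_i|.$$
Ends in a common bundle have the same regions and anchors at all later levels up to $t$. So at least $b_{\varphi(j-1)}$ routes share this step. For each $i$ in the sum, $\varphi(j-1)\ge j-1-s\ge i-s-1$. The fraction paid is therefore at most $\gamma_i$.

The crossing step has length at most $|e|+|u-\pi_t(e,u)|+|v-\pi_t(e,v)|$. Here
$$|u-\pi_t|\le|\pi_t-\alpha_{\varphi(t)}|+\sum_{i=1}^{\varphi(t)}|\alpha_{i-1}-\alpha_i|.$$
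The opposite ends of a bundle also form a bundle, so at least $b_{\varphi(t)}$ routes share the crossing step. The fraction paid is thus at most $\gamma_i$ for each $i\le\varphi(t)$.

Altogether, $e$ pays at most $|e|$ plus, for each of its two ends,
$$2\sum_{j=0}^t|\pi_j-\alpha_{\varphi(j)}|+2\sum_{i=1}^{\varphi(t)}\gamma_i|\alpha_{i-1}-\alpha_i|.\tag{1}$$

Let $\ell=\|u-v\|_1\le d|e|$. Lemma 4(a) gives
$$\sum_j2^j\Pr[e\text{ is loose at level }j]\le\sum_j\min\{2^j,\ell^2/2^j\}=O(\ell).\tag{2}$$
For $i\ge1$, let $\psi(i)$ be the smaller of $i+s$ and the first integer $j\ge i$ congruent to $\theta$ modulo $2^s$. Term $i$ occurs in the second sum of (1) exactly when $\psi(i)\le t$. Also, $|\alpha_{i-1}-\alpha_i|\le d2^i$. We bound the expectation of (1) in three parts.

*Rounding.* By Lemma 6 and (2), the levels at which $e$ is loose contribute $O(d\ell2^{-s})$ to the first sum.

Now let $e$ be facial at level $j$, and let $\tau$ be the first level at which it is facial. For $\tau\le i\le j$, the region $C_i(v)$ shares a facet with $C_i(u)$ and lies outside $C_j(u)$. Hence $\beta(C_j(u))\ge j-\tau+1$. Apply Lemma 4(c) with $\omega_j=(j-\tau+1)^{-2}$ and $W=2$. It shows that the facial levels also contribute $O(d\ell2^{-s})$.

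*Terms $i$ with $e$ loose at level $i-1$.* The event $\psi(i)<i+s$ has probability at most $s2^{-s}$ and is independent of $\mathbf a$. By (2), this case contributes $O(d\ell s2^{-s})$.

If $\psi(i)=i+s$, the term occurs only if $e$ is also cut at level $i+s$. By Lemma 4(a), this case contributes at most
$$2d\sum_i\min\{2^i,\ 4\ell^2/2^i,\ \ell2^{-s}\}=O(d\ell s2^{-s}).$$
Indeed, $O(s)$ indices satisfy $\ell2^{-s}\le2^i\le\ell2^s$, and the other terms form two geometric series.

*Terms $i$ with $e$ facial at level $i-1$.* Call $i\le t$ a *move* if $e$ is facial at level $i-1$ and $\alpha_i\ne\alpha_{i-1}$. At a move, the bundle joins another one that is at least as large. So $b_i\ge2b_{i-1}$.

If $i$ is the $g$-th move, then at least $g-s-1$ moves occur at levels up to $i-s-1$. Hence $b_{i-s-1}\ge2^{g-s-1}$. Put $\omega_i=\gamma_i$ at moves and $\omega_i=0$ elsewhere. Then
$$\sum_i\omega_i\le\sum_{g\ge1}\min\{1,k2^{s+1-g}\}\le s+\log k+3.$$

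The value $\omega_i$ is determined by $\mathbf a\bmod2^i$. Given $\mathbf a\bmod2^i$, Lemma 4(b) shows that a move $i$ occurs in (1) with probability at most
$$\mathbf E_\theta\,2^{i-\psi(i)}\le2^{-s}+2^{-s}\sum_{g\ge0}2^{-g}=3\cdot2^{-s}.$$
By Lemma 4(c), the moves contribute $O(d\ell(s+\log k)2^{-s})$.

Summing the three parts over all ends proves (c). □

### 3.3 Searching

We describe the network inside and outside a region by lower bounds on cuts. A function on the subsets of $B(C)$ is evaluated at an arbitrary node set $A$ by taking $A\cap B(C)$. Let $r_C(A)$ be the largest requirement of a demand located at $C$ whose nodes are separated by $A$, or 0 if there is none.

**Definition 8. (Certificate)** *A certificate for $Z$ assigns to each region $C$ two functions $f_C,g_C$ on the subsets of $B(C)$, with $f=0$ at the root and $g=0$ at the leaves. For each non-leaf $C$ with children $C_1,C_2,\dots$, and for each $A\subseteq N(C)$, it satisfies*
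$$g_C(A)\le\delta_{E(C)}(A)+\sum_hg_{C_h}(A),\tag{3}$$
$$f_{C_i}(A)\le f_C(A)+\delta_{E(C)}(A)+\sum_{h\ne i}g_{C_h}(A)\quad\text{for every }i,\tag{4}$$
$$r_C(A)\le f_C(A)+\delta_{E(C)}(A)+\sum_hg_{C_h}(A).\tag{5}$$

**Lemma 9.** *A portal network with a certificate is feasible.*

*Suppose that each $f_C$, $g_C$ and $E(C)$ is restricted to a list of at most $K\ge2^N$ choices, constructible in time $K^{O(1)}$. Consider the certified networks that use these lists, have width at most $w$, and satisfy $\Pi(C)\subseteq Q(C)$. A cheapest one can be found in expected time*
$$nL\cdot K^{O(2^d)}\cdot(q2^sdN)^{O(dN)}.$$

*Proof.* Fix a node set $A$. Bottom-up induction with (3) gives $g_C(A)\le\delta_{I(C)}(A)$. Top-down induction with (4) then gives $f_C(A)\le\delta_{Z-I(C)}(A)$. By (5), $r_C(A)\le\delta_Z(A)$. So $Z$ is feasible.

A *state* of $C$ is a triple $(\Pi(C),f_C,g_C)$. For each state, compute the least cost of $I(C)$ subject to the conditions at $C$ and below. To do this, enumerate $E(C)$ and the states of the children, and test (3)–(5) on all subsets of $N(C)$.

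The number of choices of portals for $C$ and its children is at most
$$\prod_{C'}(|Q(C')|+1)^w\le\sum_{C'}(|Q(C')|+1)^N,$$
where $C'$ ranges over these regions. Each choice takes time $K^{O(2^d)}$. Each region appears in at most two such sums, so Lemma 6 gives the bound. The dissection and the candidates can be built within the same time. □

A general function on the subsets of $B(C)$ has $2^w$ values, which is too many. The next lemma provides short certificates.

We use the following case of Mader's theorem [16]. *If all degrees of a multigraph are even, the edges at any vertex $x$ can be paired so that replacing every pair $yx,xz$ by $yz$ preserves $\lambda$ between all other vertices.* We call this *eliminating* $x$. Degrees stay even and do not increase.

A multigraph $S$ is *realized* in $G$ if its edges correspond to edge-disjoint trails of $G$ with the same endpoints. The result of any sequence of eliminations is realized in the original multigraph.

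**Lemma 10.** *Every feasible portal network of width at most $w$ has a certificate in which each function has the form $\frac12\max_{S\in\mathcal S}\delta_S$. Here $\mathcal S$ is a list of at most $m$ multigraphs on $B(C)$ with multiplicities at most $4kN$, and an empty maximum is 0.*

*One can take $m=2^d(L+1)$. If the regions on narrow levels have at most $w_0$ portals, one can take $m=2^{w_0}+2^{d+s}$.*

*Proof.* Double every edge. All degrees of $2Z$ are even and at most $4kN$.

*Outside graphs.* We construct multigraphs $F(C)$ on $B(C)$, top-down, so that
$$G_C=F(C)+2I(C)$$
arises from $2Z$ by eliminating all nodes outside $V(C)$. At the root, $F$ is empty.

For a child $C_i$, eliminate in $G_C$ all nodes outside $V(C_i)$. The edges of $2I(C_i)$ are untouched. The other remaining edges have both endpoints in $B(C_i)$, and they form $F(C_i)$. Thus $F(C_i)$ is realized in $G_C-2I(C_i)$.

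Separately, eliminate in $G_C$ all nodes outside $N(C)$, and call the result $D(C)$. It is realized in $G_C$. Connectivities are preserved, so $\delta_{D(C)}\ge2r_C$.

*Traces.* Let $S$ be a multigraph on $N(C)$, with a fixed realization in
$$G_C=F(C)+2E(C)+\sum_h2I(C_h).$$
Every maximal subtrail inside $2I(C_h)$ has both endpoints in $B(C_h)$. Replace each such subtrail by one edge. These edges form the *trace* $S^h$, a multigraph on $B(C_h)$ that is realized in $2I(C_h)$.

If an edge of $S$ crosses a cut, so does some edge of its shortened trail. Therefore
$$\delta_S\le\delta_{F(C)}+2\delta_{E(C)}+\sum_h\delta_{S^h}.\tag{6}$$
A term on the right may be omitted if the realization avoids the corresponding part of $G_C$.

*Inside lists.* We construct, top-down, a list $\mathcal S(C)$ of multigraphs on $B(C)$, each realized in $2I(C)$. The list of the root is empty. The list of a child $C_h$ consists of the traces in $C_h$ of

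- the members of $\mathcal S(C)$;
- the graphs $F(C_i)$ with $i\ne h$;
- the graph $D(C)$.

We then prune this list, keeping for each $A\subseteq B(C_h)$ one member that maximizes $\delta_S(A)$. Pruning does not change the pointwise maximum.

Put $f_C=\frac12\delta_{F(C)}$ and $g_C=\frac12\max_{S\in\mathcal S(C)}\delta_S$. Applying (6) to the three kinds of graphs above gives (3), (4) and (5), respectively. A leaf has at most one node, so $g=0$ there. All the graphs are realized in $2Z$, so their multiplicities are at most $4kN$.

From a parent to a child, the list grows by at most $2^d$. This gives the first bound on $m$. After pruning, a list on a narrow level has at most $2^{w_0}$ members. Every region is at most $2^s$ steps below a narrow level or the root, which gives the second bound. □

### 3.4 Approximation Scheme for Arbitrary $k$

We first replace the requirements by an equivalent set of demands with $q=1$. For each child $C'$ of $C$ with $\mathrm{rep}(C')\ne\mathrm{rep}(C)$, keep the demand between these two points. Its requirement is the type of $\mathrm{rep}(C')$.

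Every point $v$ is linked to the first point of $P$ by a chain of kept pairs with requirements at least $r_v$. Hence the kept demands imply all the others. If a region contains just one endpoint of a kept demand, that endpoint is its first point. So $X(C)\subseteq\{\mathrm{rep}(C)\}$.

From now on, $s$ is the least positive integer with $d^2(s+\log k)2^{-s}\le\varepsilon$. Then
$$2^s=O\bigl(d^2\varepsilon^{-1}\log(dk/\varepsilon)\bigr).\tag{7}$$

Apply Lemma 7 to an optimal solution. It gives a feasible network of expected cost $(1+O(\varepsilon))\mathrm{OPT}$ and width at most $w=1+(2d+1)2^{ds}$. By Lemma 10, this network has a certificate with $m=2^{2d+2}+2^{d+s}$.

Lemma 9, with $K=(4kN+1)^{N^2m}$, therefore finds a feasible network that costs no more. For fixed $d$ and $\varepsilon$ and for $k\ge2$, we have $N=O(\log^dk)$ and $m=O(\log k)$. Substituting (7) in general gives the following.

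**Theorem 11.** *The $\{0,\dots,k\}$-edge-connectivity problem for multigraphs in $\mathbb R^d$ has a randomized algorithm that returns a feasible solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ in expected time*
$$2^{(d\log(2k)/\varepsilon)^{O(d)}}\,n\log n.$$
*For fixed $d$ and $\varepsilon$ and for $k\ge2$, the time is $2^{O(\log^{2d+2}k)}\,n\log n$.* □

## 4 Constant Requirements and the $\{0,1,2\}$-Connectivity Problem

For constant $k$ we reduce both the width and the number of certificates. The first step is a packing property of optimal solutions.

**Lemma 12.** *Let $H$ be an optimal solution. A cube of side $t$ contains at most $k(16d^2(k+1))^d$ ends of edges of $H$ of length at least $t$. Consequently, for fixed $d$ and $k$, every region has $\nu(C)=O(2^{(d-1)s})$.*

*Proof.* Divide the cube into $(2d(k+1))^d$ parts of diameter at most $\eta=t/(2(k+1))$. Divide the unit sphere into at most $(8d)^d$ parts of diameter at most $1/4$.

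If the bound fails, there are $k+1$ edges $e_i=u_iv_i$ of length at least $t$ whose endpoints $u_i$ lie in one part and whose directions lie in one part. Let $e_1$ be the shortest. Then
$$|v_1-v_i|\le\eta+(|e_i|-|e_1|)+|e_1|/4\le|e_i|+\eta-3t/4.$$

Let $H'$ be $H$ together with the edges $u_1u_i$ for $i\ge2$. Call a set $A$ *tight* if $\delta_{H'}(A)=r(A)$. Since $H$ is feasible, no tight set separates two of the $u_i$.

For $i\ge2$, replacing $e_i$ by $v_1v_i$ in $H'$ gives cost at most $c(H)+(k+1)\eta-3t/4<c(H)$. So the result is infeasible. Hence some tight set $A_i$ is crossed by $e_i$ and not by $v_1v_i$. After complementing it if necessary, $A_i$ contains $v_1$ and $v_i$ but none of the $u_j$.

The function $r$ is weakly supermodular (see [14]):
$$r(A)+r(B)\le\max\{r(A\cap B)+r(A\cup B),\ r(A\setminus B)+r(B\setminus A)\}.$$
Let $A,B$ be tight, with $v_1\in A\cap B$ and $u_1\notin A\cup B$. Because of the edge $e_1$,
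$$\delta_{H'}(A\setminus B)+\delta_{H'}(B\setminus A)\le r(A)+r(B)-2.$$
By feasibility, the second alternative in the maximum is too small, so the first applies. Submodularity of $\delta_{H'}$ now shows that $A\cup B$ is tight. Thus $\bigcup_iA_i$ is tight. But it is crossed by $k+1$ edges, a contradiction.

For the second claim, let $C$ have level $j$ and put $j'=\max\{0,j-s\}$. Sort the edges leaving $C$ by length.

- An edge shorter than $2^{j'}$ starts in one of the $O(2^{(d-1)s})$ level-$j'$ subregions that touch the boundary.
- For $j'\le h<j$, an edge of length in $[2^h,2^{h+1})$ starts in one of $O(2^{(d-1)(j-h)})$ level-$h$ subregions near the boundary. Each of these holds $O(1)$ such ends.
- Only $O(1)$ edges have length at least $2^j$.

Since $d\ge2$, the total is $O(2^{(d-1)s})$. □

### 4.1 Dynamic Programming for Constant $k$

For a multigraph $G$ with a terminal set $B$, the *truncated cut function* is
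$$A\mapsto\min\bigl\{k,\ \min\{\delta_G(Y):Y\cap B=A\}\bigr\},\qquad A\subseteq B.$$
By [8, Theorem 1.1], it is also the truncated cut function of a graph with $O(k^4|B|)$ edges, whose integer capacities may be taken to be at most $k$. So for fixed $k$ and $|B|\le w$, all these functions can be listed in time $2^{O(w\log w)}$.

**Lemma 13.** *Every feasible portal network has a feasible subnetwork, with the same portals, in which each $E(C)$ has at most $kN$ edges. This subnetwork has a certificate consisting of truncated cut functions.*

*Proof.* As in [18], extract $k$ maximal spanning forests from $E(C)$, one after another, and keep their union. Each cut retains either all its edges from $E(C)$ or at least $k$ of them. So the resulting network $Z$ is feasible.

Let $g_C$ and $f_C$ be the truncated cut functions of $I(C)$ and $Z-I(C)$, with terminal set $B(C)$. Consider one of the inequalities (3)–(5). If a function on its right side has value $k$, the inequality holds.

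Otherwise, extend $A$ by a minimizing set for each function on the right. These choices are compatible, because the graphs concerned have disjoint node sets outside $N(C)$. The right side is then the size of an actual cut in $I(C)$, $Z-I(C_i)$ or $Z$, respectively. It is therefore at least the left side. □

Apply Lemma 7 to an optimal solution, with the demands of Section 3.4. By Lemma 12 and (7), we can take
$$w=O\bigl((\varepsilon^{-1}\log(1/\varepsilon))^{d-1}\bigr).$$
By Lemma 13, we can apply Lemma 9 with $K=2^{O(w\log w)}$. This proves the following.

**Theorem 14.** *For fixed $k$ and $d\ge2$, the $\{0,\dots,k\}$-edge-connectivity problem for multigraphs in $\mathbb R^d$ has a randomized algorithm that returns a feasible solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ in expected time*
$$2^{O(\varepsilon^{1-d}\log^d(1/\varepsilon))}\,n\log n.\qquad\square$$

**Corollary 15.** *For feasible instances with types in $\{0,1,2\}$, Theorems 11 and 14 also hold when the output must be a simple graph, with either edge-disjoint or internally vertex-disjoint paths.*

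*Proof.* Let $\mathrm{OPT}^*\ge\mathrm{OPT}$ be the optimum of the simple version. We use the conversion of [10, Lemma 2], which follows [9, 11]. Unless exactly two points have type 2, it turns a feasible multigraph into a simple graph with the required vertex-disjoint paths, in linear time and at no extra cost. This settles all other cases.

Suppose that $u$ and $v$ are the only points of type 2. Here a doubled edge $uv$ cannot be converted for free. An optimal simple graph has a cycle through $u$ and some $x\notin\{u,v\}$, so $2|u-x|\le\mathrm{OPT}^*$.

Run the multigraph algorithm once, and let $c_0$ be the cost of its output. Let $x_0\notin\{u,v\}$ be nearest to $u$, and put $U=c_0+2|u-x_0|$. Then $\mathbf E\,U\le3\,\mathrm{OPT}^*$. Adding two copies of $ux_0$, giving $x_0$ type 2 and converting shows that $\mathrm{OPT}^*\le U$.

Cover the ball of radius $U$ around $u$ by $(d/\varepsilon)^{O(d)}$ cubes of diameter $\varepsilon U$. For each cube that meets $P\setminus\{u,v\}$, give one such point type 2, solve the new instance, and convert. For the cube containing $x$, the new instance has a multigraph solution of cost at most $\mathrm{OPT}^*+2\varepsilon U$. Return the cheapest result. □

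## 5 Extensions

### 5.1 Pairwise Requirements

Now let the requirements $r_{uv}\le k$ be arbitrary. We reduce to a set of demands for which $q$ is polylogarithmic.

A demand $uv$ belongs to the *class* $(\mu,h)$ if $\mu\le r_{uv}<(1+\varepsilon)\mu$ and $2^h\le|u-v|<2^{h+1}$. Here $\mu\ge1$ is a power of $1+\varepsilon$ and $h\ge0$ is an integer. The number of nonempty classes is
$$\Gamma=O\bigl(\varepsilon^{-1}\log(2k)\log(dnk/\varepsilon)\bigr).$$
Put $\mu'=\lceil(1-\varepsilon)\mu\rceil\le\min\{k,2\mu\}$. Let $\sigma$ be the least integer with $2^\sigma\ge d\Gamma/\varepsilon^2$. Two endpoints of demands in the class $(\mu,h)$ are *close* if their distance is at most $d2^{h-\sigma}$.

**Lemma 16.** *There is a feasible multigraph $H'$ of cost at most $(1+4\varepsilon)\mathrm{OPT}$ in which, for each class $(\mu,h)$, any two close endpoints are joined by $\mu'$ edge-disjoint paths.*

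*Proof.* Let $H$ be optimal and fix a class. The relation $\lambda_H\ge\mu'$ partitions the endpoints of its demands into, say, $M$ parts. Each part contains a demand $u_iv_i$ of the class. We claim that
$$M\le2\,\mathrm{OPT}/(\varepsilon\mu2^h).\tag{8}$$

Take a Gomory–Hu tree of $H$ [12]. This is a weighted tree on $P$ in which each edge defines a cut of $H$ of size equal to its weight, and $\lambda_H(x,y)$ is the least weight on the $x$–$y$ path. The tree edges of weight less than $\mu'$ separate all the $u_i$ from one another. Delete an inclusion-minimal set of such edges that still does so.

By minimality, exactly $M$ components $W_i\ni u_i$ remain. Also $v_i\in W_i$, since $\lambda_H(u_i,v_i)\ge\mu'$. The deleted edges form a tree on the components. Hence at least $M/2$ components meet at most two deleted edges, and for these $\delta_H(W_i)\le2(1-\varepsilon)\mu$.

A $u_i$–$v_i$ path that leaves $W_i$ uses two edges of this cut. There are at least $\mu$ edge-disjoint such paths, so at least $\varepsilon\mu$ of them stay inside $W_i$. Each has length at least $2^h$. Since the $W_i$ are disjoint, (8) follows.

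While two close endpoints lie in different parts, join them by $\mu'$ parallel edges and merge their parts. By (8), this costs at most $M\cdot2\mu\cdot d2^{h-\sigma}\le4\varepsilon\,\mathrm{OPT}/\Gamma$. Do this for every class. □

Note that $H'$ does not depend on the shift.

**Lemma 17.** *Given the dissection, one can construct in polynomial time a set $\mathcal D$ of demands and a multigraph $G_0$ such that:*

(a) *$H'$ satisfies $\mathcal D$, and one can take $q=(d\Gamma/\varepsilon)^{O(d^2)}$ for $\mathcal D$;*

(b) $\mathbf E\,c(G_0)=O(\varepsilon)\,\mathrm{OPT}$;

(c) *if $G$ satisfies $\mathcal D$, then $G+G_0$ has $\mu'$ edge-disjoint paths for every original demand of class $(\mu,h)$.*

*Proof.* Fix a class and put $h'=\max\{0,h-\sigma\}\le L$. The endpoints of the class that lie in one level-$h'$ region form a *group*. The points of a group are close to one another, and each demand of the class joins two different groups.

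Within each group, create the demands of Section 3.4, applied to that group alone with all types equal to $\mu'$. For any two groups joined by a demand of the class, keep the first such demand in a fixed order, with requirement $\mu'$. The graph $H'$ satisfies all these demands. Together they imply connectivity $\mu'$ for the whole class.

Put $J=(8\cdot2^\sigma)^d$, and let $\sigma'$ be the least integer with $2^{\sigma'}\ge d\Gamma J^2/\varepsilon$. If $h+\sigma'\le L$ and a kept demand is cut at level $h+\sigma'$, satisfy it by $\mu'$ direct edges in $G_0$. All other created or kept demands, over all classes, form $\mathcal D$. This gives (c).

For (b), let $Y$ be a maximal set of endpoints of the class with mutual distances at least $2^h$. The open balls of radius $2^{h-1}$ around the points of $Y$ are disjoint. Each contains length at least $\mu2^{h-1}$ of an optimal solution. Hence $|Y|\le2\,\mathrm{OPT}/(\mu2^h)$.

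Each demand of the class lies in a ball of radius $3\cdot2^h$ around a point of $Y$, and such a ball meets at most $J$ groups. So there are at most $|Y|J^2$ kept demands. Joining all of them directly would cost at most $8J^2\,\mathrm{OPT}$.

The kept demands are determined by $\mathbf a\bmod2^{h'}$. Each is separated by at most $3d2^{h-h'}$ level-$h'$ hyperplanes. By Lemma 4(b), it enters $G_0$ with conditional probability at most $3d2^{-\sigma'}$. Summing over the classes gives $\mathbf E\,c(G_0)\le24\varepsilon\,\mathrm{OPT}$.

It remains to bound $q$. A region of level at least $h'$ contains only whole groups, and a lower region meets at most one group. So the demands within the groups of one class expose at most one point per region.

No kept demand in $\mathcal D$ of this class leaves a region of level at least $h+\sigma'$. A lower region meets at most $2^{d(\sigma+\sigma')}$ groups, and each group has at most $J$ kept demands. Thus we can take $q=\Gamma(1+2^{d(\sigma+\sigma')}J)=(d\Gamma/\varepsilon)^{O(d^2)}$. □

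Apply Lemma 7 to $H'$ and $\mathcal D$, with $w=q+(2d+1)2^{ds}$. Then apply Lemma 10 with $m=2^d(L+1)$, and Lemma 9 with $K=(4kN+1)^{N^2m}$. After adding $G_0$, we have a multigraph of expected cost $(1+O(\varepsilon))\mathrm{OPT}$. In it, each demand lacks at most $r_{uv}-\mu'\le2\varepsilon r_{uv}$ paths.

To supply these paths, run Jain's algorithm [14] for the requirements $r_{uv}-\mu'$, with $k$ available copies of each edge. It takes time polynomial in $n$ and $k$. Its output costs at most twice the optimum of the fractional cut relaxation. An optimal solution of the original problem, scaled by $2\varepsilon$, is feasible for this relaxation. So the added cost is at most $4\varepsilon\,\mathrm{OPT}$. Cut sizes add, so the sum of the multigraphs is feasible.

**Theorem 18.** *The edge-connectivity problem for multigraphs in $\mathbb R^d$, with arbitrary pairwise requirements $r_{uv}\le k$, has a randomized algorithm that returns a feasible solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ in expected time $2^{(d\log(nk)/\varepsilon)^{O(d^2)}}$.* □

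### 5.2 Further Remarks

1. All the schemes become deterministic if one tries every shift and returns the cheapest result. This multiplies the time bound by $2^{dL}=(dnk/\varepsilon)^{O(d)}$.

2. Under Gap-ETH, the rectilinear Steiner tree problem in $\mathbb R^d$ has no $(1+\varepsilon)$-approximation in time $2^{o(\varepsilon^{1-d})}n^{O(1)}$ [15, Theorem 1.2]. Its Steiner points can be restricted to the Hanan grid, which has at most $n^d$ points [20]. So the lower bound applies to our problem in the $\ell_1$ norm, already for $k=1$. In that norm the exponent of Theorem 14 is therefore optimal up to the factor $\log^d(1/\varepsilon)$.

3. We leave open whether polynomial time is possible for all $k\le n-1$.
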